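# A Direct Convergence Proof for Stochastic AUC Optimization under AUC-based Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness requirements on a scoring model can be imposed as constraints on areas under the ROC curve (AUC). Yao, Lin and Yang solve the resulting training problem by a level-set method whose subproblems are handled by stochastic mirror descent. Their main theorem gives a feasible and relative $\epsilon$-optimal solution, with probability $1-\delta$, after $\tilde O(\epsilon^{-2}\ln(1/\delta))$ steps. Its proof passes through several earlier convergence theories. We prove the theorem from first principles, using one telescoping sum, one martingale tail bound and a short induction. The proof works for every value of the step-size constant, and the sample size of a subproblem does not depend on the level. We also correct a misprint in the averaging step of the algorithm and show that the correction is needed.

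## 1 INTRODUCTION

Models used in sensitive decisions often output a score, and the decision threshold is chosen later. Fairness metrics based on AUC suit such models because they involve no threshold. Yao et al. (2023) maximize AUC subject to bounds on these metrics. With a quadratic surrogate loss, the objective and both constraints become maxima of expectations over a single data point, so the model can be trained from a stream.

Their Theorem 1 gives the complexity of this training method in the convex case. The proof changes variables to make each subproblem convex-concave and takes the strong convexity of a special distance generating function from Lin et al. (2018a). It then invokes Lin et al. (2020), stating that the proofs there extend to two additional composite terms. Those proofs rest on the duality-gap bounds of Nemirovski et al. (2009) and on an extension of the validation analysis of Lan et al. (2012) to saddle-point problems.

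In this paper, we analyze the same iterates without any of these results. A subproblem asks for the minimum $H$ of a function $\mathcal P$, and the algorithm returns a point $\bar x$ and an estimate $U$. All the required guarantees follow from one chain with a small error $E$:

$$H\le \mathcal P(\bar x)\le U+E\le H+2E.$$

The first inequality is trivial. The second holds because the sampling error is affine in the dual variable, so only ten corner points need checking. The third holds because the dual updates telescope, and convexity bounds the drift of what remains.

No duality gap, auxiliary sequence of iterates or strong convexity of the special distance generating function is needed. The explicit sample size is also linear in $\ln(1/\delta)$, up to iterated logarithms, whereas the one derived by Yao et al. (2023) is quadratic.

## 2 RELATED WORKS

The min-max form of the quadratic AUC loss is due to Ying et al. (2016). The feasible level-set method was introduced by Lin et al. (2018b) and made stochastic by Lin et al. (2020). Our Proposition 1 is their result up to constants, and we reprove it by their contraction idea. Other methods for stochastic constraints include those of Yang et al. (2022) and Luo et al. (2026), but their analyses concern different algorithms. We know of no proof of the present theorem other than the one described above.

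The ingredients of our proof have earlier sources. The Bregman divergence of Lin et al. (2018a) and Yao et al. (2023) has the dilated form of Hoda et al. (2010). Farina et al. (2019b) show that mirror descent with a dilated divergence splits into local updates, and Farina et al. (2019a) bound regret over a convex hull by local regrets. Yao et al. (2023) compute this splitting in their Lemma 3, but use it only for implementation. We rederive it and base the analysis on it. Telescoping log-weights and squared distances is the classical technique of Freund and Schapire (1997) and Zinkevich (2003). Lemma 1 is the standard sub-Gaussian form of Azuma's inequality (see, e.g., Lan et al., 2012). Our contribution is to combine these into a direct proof that bypasses the saddle-point theory.

## 3 PRELIMINARIES

Let $z$ be a random data point with feature vector $\xi$. Let $h=h_w(\xi)$ be a score that is differentiable in a parameter $w$ from a compact convex set $\mathcal W$. For a set $\mathcal G$ of positive probability, put $\pi_{\mathcal G}=\mathbb I(z\in\mathcal G)/\Pr(z\in\mathcal G)$. Given $c_1,c_2>0$, define

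$$G_{\mathcal G,\mathcal G'}=2c_1h(\pi_{\mathcal G}-\pi_{\mathcal G'}),\qquad F_{\mathcal G,\mathcal G'}=c_1c_2^2-c_2G_{\mathcal G,\mathcal G'}+c_1(h-a)^2\pi_{\mathcal G}+c_1(h-b)^2\pi_{\mathcal G'}.$$

The problem uses five pairs of sets, arranged in three blocks:

- Block $0$ is the pair of label classes $(\mathcal D_+,\mathcal D_-)$.
- Block $1$ consists of $(\mathcal G_1',\mathcal G_1)$ and $(\mathcal G_2,\mathcal G_2')$, whose sets specify the fairness metric.
- Block $2$ consists of $(\mathcal G_2',\mathcal G_2)$ and $(\mathcal G_1,\mathcal G_1')$.

Each pair has its own variables $a,b$ in a nondegenerate compact interval $\mathcal I\ni0$, and $I:=\max_{a\in\mathcal I}|a|$. The decision variable is thus $x\in\mathcal X:=\mathcal W\times\mathcal I^{10}$. Let $F_i(x;z)$ be the sum of the $F$'s in block $i$, and let $G_i(x;z)$ be the vector of its $G$'s. With $A_0=\mathcal I$, $A_1=A_2=\mathcal I^2$ and a fairness level $\kappa\ge0$, the problem is

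$$f^*:=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_1(x)\le1+\kappa,\quad f_2(x)\le1+\kappa,\tag{1}$$

where

$$f_i(x):=\max_{\alpha\in A_i}\mathbb E\big[F_i(x;z)+\langle\alpha,G_i(x;z)\rangle-\|\alpha\|^2\big]+d_x(x).$$

Here $\|\cdot\|$ is the Euclidean norm and $d_x(x)=\frac{\hat\rho}{2}\|x-\tilde x\|^2$, with $\hat\rho\ge0$ and $\tilde x\in\mathcal X$. The training problem has $\hat\rho=0$. The case $\hat\rho>0$ is used in Section 5.

For a level $r$, put $r_0=r$ and $r_1=r_2=1+\kappa$, and define

$$L_i(x,\alpha;z):=F_i(x;z)+\langle\alpha,G_i(x;z)\rangle-\|\alpha\|^2+d_x(x)-r_i,\qquad \ell_i(x,\alpha):=\mathbb E L_i(x,\alpha;z).$$

For a random variable $Y$, let $\|Y\|_\psi:=\inf\{s>0:\mathbb E e^{Y^2/s^2}\le e\}$. This is a norm, it equals $|Y|$ for constant $Y$, and $\mathbb EY^2\le\|Y\|_\psi^2$ by Jensen's inequality.

## 4 CONVEX CASE

We make the following assumptions, which are implied by those of Yao et al. (2023).

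**Assumption 1.** The function $\ell_i(\cdot,\alpha)$ is convex on $\mathcal X$ for all $i$ and $\alpha\in A_i$.

**Assumption 2.** For each of the five pairs and every $x\in\mathcal X$, the variables $F$, $G$, $\|\nabla_xF\|$ and $\|\nabla_xG\|$ have $\psi$-norm at most $\sigma$.

**Assumption 3.** Some point of $\mathcal X$ satisfies both constraints of (1) strictly.

Difference quotients of $L_i$ in $x$ are averages of directional derivatives, so Assumption 2 bounds them in $L^2$. Hence the $f_i$ are Lipschitz, and $\ell_i$ can be differentiated under the expectation.

The level-set function is $H(r):=\min_{x\in\mathcal X}\mathcal P(r,x)$, where

$$\mathcal P(r,x):=\max_i\{f_i(x)-r_i\}=\max_{i,\ \alpha\in A_i}\ell_i(x,\alpha).$$

**Definition 1.** A *stochastic oracle* $\mathcal A(r,\epsilon_{\mathcal A},\delta)$ uses fresh samples to return $U\in\mathbb R$ and $\bar x\in\mathcal X$ such that, with probability at least $1-\delta/2$,

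$$\mathcal P(r,\bar x)-H(r)\le\epsilon_{\mathcal A}\qquad\text{and}\qquad|U-H(r)|\le\epsilon_{\mathcal A}.$$

Yao et al. (2023) ask only for probability $1-\delta$. We ask for more so that the failure probabilities below sum to $\delta$.

> **Algorithm 1: Stochastic feasible level-set method** (Lin et al., 2020)
>
> **Input:** $r^{(0)}>f^*$, $\epsilon_{\rm opt}>0$, $\epsilon_{\mathcal A}>0$, $\delta\in(0,1)$, $\theta>1$.
>
> For $k=0,1,\dots$:
> 1. Compute $(U^{(k)},x^{(k)})=\mathcal A(r^{(k)},\epsilon_{\mathcal A},\delta/2^k)$.
> 2. If $U^{(k)}\ge-\epsilon_{\rm opt}$, return $x^{(k)}$.
> 3. Set $r^{(k+1)}=r^{(k)}+U^{(k)}/(2\theta)$.

Lin et al. (2020) measure accuracy relative to an initial feasible point, whose objective value serves as $r^{(0)}$. Accordingly, we call $x$ *relative $\epsilon$-optimal* if $f_0(x)-f^*\le\epsilon(r^{(0)}-f^*)$. Appendix C.2 treats the variant in which the reference point is the first oracle output.

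**Proposition 1.** *Under Assumptions 1–3, $\beta:=-H(r^{(0)})/(r^{(0)}-f^*)$ is positive. For $\epsilon\in(0,1)$, set*

$$\epsilon_{\rm opt}=\frac{\epsilon|H(r^{(0)})|}{\theta},\qquad\epsilon_{\mathcal A}=\frac{\theta-1}{2\theta(\theta+1)}\epsilon_{\rm opt},\qquad N=\frac{3\theta}{\beta}\ln\frac{r^{(0)}-f^*}{\epsilon_{\mathcal A}}.\tag{2}$$

*With probability at least $1-\delta$, every $x^{(k)}$ is feasible and Algorithm 1 returns a relative $\epsilon$-optimal point at an index $k\le N$.*

We next describe the oracle. The dual variable of Yao et al. (2023) is $y=(p_i,p_i\alpha_i)_{i=0}^2$, where $p$ is a probability vector and $\alpha_i\in A_i$. In these coordinates, their sampled objective $\Phi-d_y+d_x$ and their divergence are

$$\mathcal L(x,y;z)=\sum_ip_iL_i(x,\alpha_i;z),\qquad V_y(y,y')=\sum_ip_i\Big(K\ln\frac{p_i}{p_i'}+\|\alpha_i-\alpha_i'\|^2\Big),$$

with $K=2(1+\sqrt2I)^2$. Let $D_x^2$ and $D_y^2$ be the ranges (maximum minus minimum) of $\frac12\|x\|^2$ and of $\sum_ip_i(K\ln p_i+\|\alpha_i\|^2)$, respectively. Since $\Phi$ is linear in $y$, their updates read as follows.

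> **Algorithm 2: Stochastic mirror descent** (Yao et al., 2023)
>
> Start from $p^0=(\frac13,\frac13,\frac13)$, $\alpha_i^0=0$ and any $x^0\in\mathcal X$ (they take $x^0=0$).
>
> For $t=0,\dots,T-1$, sample $z^t$, put $g^t=\nabla_x\mathcal L(x^t,y^t;z^t)-\nabla d_x(x^t)$, and set
> $$x^{t+1}=\arg\min_{x\in\mathcal X}\Big\{\langle g^t,x\rangle+\frac{\|x-x^t\|^2}{2\eta_t}+d_x(x)\Big\},$$
> $$y^{t+1}=\arg\max_y\big\{\tau_t\mathcal L(x^t,y;z^t)-V_y(y,y^t)\big\}.$$
>
> **Output:** with $S=\sum_t\tau_t$,
> $$\bar x=\frac1S\sum_t\tau_tx^t,\qquad U=\max_y\frac1S\sum_t\tau_t\mathcal L(x^t,y;z^t)=\max_{i,\ \alpha\in A_i}\frac1S\sum_t\tau_tL_i(x^t,\alpha;z^t).$$

**Remark 1.** Yao et al. (2023) print $\bar x$ as the unweighted mean. Their proof identifies the algorithm with that of Lin et al. (2020), which uses the weighted mean above. The printed version must be a misprint, since their sample bound is false for it (Appendix C.1).

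**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix any $M>0$ and let*

$$\eta_t=\frac{2D_x^2}{M\sqrt{t+1}},\qquad\tau_t=\frac{2D_y^2}{M\sqrt{t+1}}.$$

*There is a constant $C_0$, depending only on $\sigma,\hat\rho,I,D_x,D_y$ and $M$, for which the following holds with*

$$n=3+\frac{C_0}{\epsilon_{\mathcal A}^2}\ln\frac{22}{\delta},\qquad T(\epsilon_{\mathcal A},\delta)=\lceil100\,n\ln^2n\rceil=\tilde O\Big(\frac1{\epsilon_{\mathcal A}^2}\ln\frac1\delta\Big).$$

- *(a) Algorithm 2 with $T\ge T(\epsilon_{\mathcal A},\delta)$ is a stochastic oracle at every level $r$.*
- *(b) Suppose Assumption 3 also holds. Run Algorithm 1 with the tolerances (2), using Algorithm 2 with $T=T(\epsilon_{\mathcal A},\delta/2^k)$ in call $k$. With probability at least $1-\delta$, it returns a feasible and relative $\epsilon$-optimal point after $\tilde O(\epsilon^{-2}\ln(1/\delta))$ mirror descent steps in total.*

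Here $\tilde O$ hides logarithmic factors. Theorem 1 of Yao et al. (2023) asserts that a suitable $M$ exists, and one may take either their value or $M=1$. Proposition 1 is proved in Appendix A and Theorem 1 in Appendix B.

## 5 WEAKLY-CONVEX CASE

Assumption 1 concerns $\ell_i$ with $d_x$ included. Theorem 1 therefore applies directly inside the proximal method of Ma et al. (2020), which recovers the second complexity bound of Yao et al. (2023). In this section and its proof, $f_i$ denotes the function without $d_x$. We keep Assumption 2 and replace the other two by the following.

**Assumption 4.** There are constants $\hat\rho>\rho\ge0$ and $\sigma_\epsilon>0$ such that:

1. $\mathbb E[F_i+\langle\alpha,G_i\rangle]+\frac\rho2\|x\|^2$ is convex in $x$ for all $i$ and $\alpha\in A_i$.
2. Whenever $\tilde x$ violates the constraints by at most $\epsilon^2$, some $x\in\mathcal X$ has $f_i(x)+d_x(x)\le1+\kappa-\sigma_\epsilon$ for $i=1,2$.

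Start from a point $\tilde x_0$ that violates the constraints by at most $\epsilon^2$. Let $\hat x_j$ be the exact solution of (1) with centre $\tilde x=\tilde x_j$, and let $\tilde x_{j+1}$ be the output of Algorithm 1 on that problem.

**Theorem 2.** *With the parameters in Appendix D, $J=O(\epsilon^{-2})$ rounds and $\tilde O(\epsilon^{-6})$ mirror descent steps ensure that, with probability at least $1-\delta$,*

$$\frac1{J+1}\sum_{j=0}^J\|\tilde x_j-\hat x_j\|^2\le\epsilon^2.$$

*That is, a uniformly sampled $\tilde x_j$ is nearly $\epsilon$-stationary in mean square.*

## 6 CONCLUSION AND LIMITATION

We gave an elementary and self-contained proof of the complexity theorem for AUC optimization under AUC-based fairness constraints. The proof compares the estimate $U$ directly with $\mathcal P(r,\bar x)$ and $H(r)$. We did not optimize constants. As in the original theorem, the tolerances (2) involve $H(r^{(0)})$, and the total cost depends on $\theta$, $\beta$ and $|H(r^{(0)})|$.

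## A TECHNICAL RESULTS AND THEIR PROOFS

### A.1 A Tail Bound

Let $\mathbb E_t$ denote expectation given $z^0,\dots,z^{t-1}$, and put $Q=\sum_{t<T}\tau_t^2$.

**Lemma 1.** *Let $Z_t$ be a function of $z^0,\dots,z^t$. Suppose that, conditionally on $z^0,\dots,z^{t-1}$,*

$$\|Z_t\|_\psi\le C\tau_t\qquad\text{and}\qquad\mathbb E_tZ_t\le C\tau_t^2.\tag{3}$$

*Then $\sum_{t<T}Z_t\le CQ+5C\sqrt{Q\ln(1/\delta)}$ with probability at least $1-\delta$.*

*Proof.* The variable $X=(Z_t-\mathbb E_tZ_t)/(2C\tau_t)$ satisfies $\mathbb E_tX=0$ and $\mathbb E_te^{X^2}\le e$. The inequalities $e^u\le1+u+\frac12u^2e^{|u|}$, $|\lambda X|\le\frac12(\lambda^2+X^2)$ and $\frac12X^2\le e^{X^2/2-1}$ give

$$\mathbb E_te^{\lambda X}\le1+\lambda^2e^{\lambda^2/2}\le e^{3\lambda^2/2}.$$

Hence $Y=\sum_t(Z_t-\mathbb E_tZ_t)$ has $\mathbb Ee^{\lambda Y}\le e^{6\lambda^2C^2Q}$ for all $\lambda$. Markov's inequality with the best $\lambda$ gives $\Pr(Y>a)\le e^{-a^2/(24C^2Q)}$ for $a>0$. Finally, $\sum_t\mathbb E_tZ_t\le CQ$. ∎

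### A.2 Proof of Proposition 1

The function $\mathcal P$ is jointly convex, and it is nonincreasing and $1$-Lipschitz in $r$. So $H$ is convex, nonincreasing and $1$-Lipschitz. The definition of $f^*$ gives $H(f^*)=0$. Moving an optimal point slightly toward a strictly feasible one shows $H(r^{(0)})<0$. Therefore $\beta>0$ and

$$\beta(r-f^*)\le-H(r)\le r-f^*\qquad\text{for }f^*\le r\le r^{(0)}.\tag{4}$$

With probability at least $1-\sum_k\delta/2^{k+1}=1-\delta$, all oracle calls succeed. We work on this event. Write $H_k=H(r^{(k)})$, and note that (2) gives $4\epsilon_{\mathcal A}\le\min\{1,\theta-1\}\,\epsilon_{\rm opt}$. We claim that every index reached satisfies

$$H_k\le-\epsilon_{\mathcal A}\qquad\text{and}\qquad r^{(k)}-f^*\le e^{-k\beta/(3\theta)}(r^{(0)}-f^*).\tag{5}$$

These inequalities place $r^{(k)}$ in $(f^*,r^{(0)}]$, and they hold for $k=0$. Suppose they hold at $k$ and the algorithm continues, so that $u:=-U^{(k)}>4\epsilon_{\mathcal A}$. Then

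$$H_{k+1}\le H_k+\frac u2\le-\frac u2+\epsilon_{\mathcal A}\le-\epsilon_{\mathcal A}.$$

Also $\beta(r^{(k)}-f^*)\le-H_k\le\frac32u$, so the step $u/(2\theta)$ removes at least a fraction $\beta/(3\theta)$ of $r^{(k)}-f^*$. This proves (5).

By (4) and (5), $\epsilon_{\mathcal A}\le r^{(k)}-f^*$, which forces $k\le N$. Moreover, $\mathcal P(r^{(k)},x^{(k)})\le H_k+\epsilon_{\mathcal A}\le0$, so $x^{(k)}$ is feasible and $f_0(x^{(k)})\le r^{(k)}$. At the last index,

$$\beta(r^{(k)}-f^*)\le-H_k\le\epsilon_{\rm opt}+\epsilon_{\mathcal A}\le\theta\epsilon_{\rm opt}=\epsilon\beta(r^{(0)}-f^*).\qquad∎$$

## B PROOF OF THEOREM 1

The letter $C$ denotes constants that depend only on $\sigma,\hat\rho,I,D_x,D_y$ and $M$. The diameter of $\mathcal X$ is at most $3D_x$, because its point $x'$ of least norm satisfies $\|x-x'\|^2\le\|x\|^2-\|x'\|^2\le2D_x^2$ for all $x\in\mathcal X$.

**Step 1: ten corners.** By convexity and the definition of $U$,

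$$S\,\mathcal P(r,\bar x)\le\max_{i,\alpha}\sum_t\tau_t\ell_i(x^t,\alpha)\le SU+\max_{i,\alpha}\sum_t\tau_t\big[\ell_i(x^t,\alpha)-L_i(x^t,\alpha;z^t)\big].\tag{6}$$

The terms $\|\alpha\|^2$, $d_x$ and $r_i$ cancel in the bracket, which is therefore affine in $\alpha$. So the last maximum is attained at one of the $2+4+4$ corners of $A_0,A_1,A_2$. At a fixed corner, the summands have conditional mean zero and satisfy (3) by Assumption 2.

**Step 2: the dual updates telescope.** Define

$$s_i^t=\max_{\alpha\in A_i}\big\{\tau_tL_i(x^t,\alpha;z^t)-\|\alpha-\alpha_i^t\|^2\big\},\qquad m_t=K\ln\sum_ip_i^te^{s_i^t/K}.\tag{7}$$

After maximizing over the $\alpha_i$, the objective of the dual update is $m_t-K\sum_ip_i\ln(p_i/p_i^+)$, where $p_i^+=p_i^te^{(s_i^t-m_t)/K}$ defines a probability vector. Relative entropy is uniquely minimized at $p=p^+$. Hence $p^{t+1}=p^+$, and $\alpha_i^{t+1}$ attains $s_i^t$.

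The function maximized in (7) is $2$-strongly concave, so its value at any $\alpha\in A_i$ is at most $s_i^t-\|\alpha-\alpha_i^{t+1}\|^2$. In other words,

$$\tau_tL_i(x^t,\alpha;z^t)\le m_t+K\ln\frac{p_i^{t+1}}{p_i^t}+\|\alpha-\alpha_i^t\|^2-\|\alpha-\alpha_i^{t+1}\|^2.$$

Summing over $t$ and maximizing over $(i,\alpha)$ gives

$$SU\le\sum_tm_t+K\ln3+2I^2.\tag{8}$$

**Step 3: the remainder has small drift.** Let $x^*$ minimize $\mathcal P(r,\cdot)$. The ratio $\tau_t/\eta_t$ does not depend on $t$. Put

$$u_i=s_i^t-\tau_t\ell_i(x^*,\alpha_i^t),\qquad R_t=\frac{\tau_t}{2\eta_t}\|x^t-x^*\|^2,\qquad Z_t=K\ln\sum_ip_i^te^{u_i/K}+R_{t+1}-R_t.$$

Since $\ell_i(x^*,\cdot)\le H(r)$, we have $m_t\le\tau_tH(r)+Z_t+R_t-R_{t+1}$. Thus (8) gives

$$SU\le SH(r)+C+\sum_tZ_t.\tag{9}$$

We now check that $Z_t$ satisfies (3). Let

$$\Delta_i=L_i(x^t,\alpha_i^t;z^t)-\ell_i(x^*,\alpha_i^t),\qquad v=\sum_ip_i^t\nabla_xL_i(x^t,\alpha_i^t;z^t),$$

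$$\Lambda=1+\|v\|+\sum_i\big(|\Delta_i|+\|\nabla_\alpha L_i(x^t,\alpha_i^t;z^t)\|\big).$$

The level $r_i$ cancels in $\Delta_i$. So Assumption 2 and the triangle inequality give $\|\Lambda\|_\psi\le C$, conditionally on the past.

Taking $\alpha=\alpha_i^t$ in (7) bounds $u_i$ from below, and concavity of $L_i$ in $\alpha$ bounds it from above:

$$\tau_t\Delta_i\le u_i\le\tau_t\Delta_i+\max_{0\le a\le3I}(\tau_t\Lambda a-a^2).$$

Hence $|u_i|\le C\tau_t\Lambda$ and $u_i\le\tau_t\Delta_i+\tau_t^2\Lambda^2$. The logarithmic term of $Z_t$ lies between $\min_iu_i$ and $\max_iu_i$. By Taylor's formula it is also at most $\sum_ip_i^tu_i+\max_iu_i^2/(2K)$, because the second derivative of $\lambda\mapsto\ln\sum_ip_i^te^{\lambda u_i}$ is a variance of the $u_i$.

Completing the square shows that $x^{t+1}$ is the projection of $x^t-\eta_tv/(1+\hat\rho\eta_t)$ onto $\mathcal X$. Projection is nonexpansive, so $|R_{t+1}-R_t|\le C\tau_t\Lambda$ and

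$$R_{t+1}-R_t\le-\frac{\tau_t\langle v,x^t-x^*\rangle}{1+\hat\rho\eta_t}+\frac{\tau_t\eta_t}{2}\|v\|^2\le-\tau_t\langle v,x^t-x^*\rangle+C\tau_t^2\Lambda^2.$$

Adding the two parts of $Z_t$, we obtain

$$|Z_t|\le C\tau_t\Lambda,\qquad Z_t\le\tau_t\Big[\sum_ip_i^t\Delta_i-\langle v,x^t-x^*\rangle\Big]+C\tau_t^2\Lambda^2.$$

By Assumption 1, the bracket has conditional mean

$$\sum_ip_i^t\big[\ell_i(x^t,\alpha_i^t)-\ell_i(x^*,\alpha_i^t)-\langle\nabla_x\ell_i(x^t,\alpha_i^t),x^t-x^*\rangle\big]\le0.$$

This proves (3).

**Step 4: conclusion.** Apply Lemma 1, with failure probability $\delta/22$, to the ten sums in (6) and the sum in (9). We have $S\ge\tau_0\sqrt T$ and $Q\le\tau_0^2\ln(eT)$. So, with probability at least $1-\delta/2$,

$$H(r)\le\mathcal P(r,\bar x)\le U+E\le H(r)+2E,\qquad E=C\ln(eT)\sqrt{\frac{\ln(22/\delta)}{T}}.$$

Take $C_0=4C^2$. The function $T/\ln^2(eT)$ increases for $T\ge e$. It is at least $n$ at $T=100n\ln^2n$, where $\ln(eT)\le10\ln n$. Thus $T\ge T(\epsilon_{\mathcal A},\delta)$ implies $2E\le\epsilon_{\mathcal A}$, which proves (a).

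For (b), apply Proposition 1. The tolerance $\epsilon_{\mathcal A}$ is proportional to $\epsilon$, and $N=O(1+\ln(1/\epsilon))$. The number of steps is therefore at most

$$(N+1)\,T(\epsilon_{\mathcal A},\delta/2^N)=\tilde O\big(\epsilon^{-2}\ln(1/\delta)\big).\qquad∎$$

## C DISCUSSION ON THE STATEMENT OF THEOREM 1

This appendix justifies two conventions of Section 4. It is not used in the proof.

### C.1 The Unweighted Mean

The threshold for $T$ in Yao et al. (2023) depends on the instance only through $\sigma,\hat\rho,I,D_x,D_y$. We show that no such threshold works for the unweighted mean, whatever $M$ is. The cause is that an exponential weight recovers slowly once it is small, as in the lower bound of Orabona and Pál (2018).

Let $z$ be uniform on three points $\mathsf A,\mathsf B,\mathsf C$, with scores $0$, $1-\nu w$ and $w$, respectively. Take $\mathcal W=[0,1]$, $\mathcal I=[-1,1]$, $\hat\rho=0$, $x^0=0$ and

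$$\mathcal D_+=\{\mathsf A,\mathsf B\},\quad\mathcal D_-=\{\mathsf C\},\quad\mathcal G_1=\{\mathsf B\},\quad\mathcal G_1'=\mathcal G_2=\mathcal G_2'=\{\mathsf A\}.$$

Let $c_1$ be a small absolute constant, and set $c_2=1/(2c_1)$, $r=c_1c_2^2+1.1$ and $\kappa=2c_1c_2^2+1$. Given $M$, let $T\to\infty$ with $\nu=1/\sum_{t<T}\eta_t$. Below, $O(c_1)$ hides only absolute constants.

For $i=0,1,2$, both $\mathbb EF_i-r_i$ and $f_i-r_i$ equal $w-1.6$, $-1$ and $-3$, respectively, up to $O(c_1)$. Thus $H(r)=-1+O(c_1)$ and $r>f^*$. Assumptions 1–3 hold with $\sigma$ independent of $T$.

Each $\alpha_i^{t+1}$ is a convex combination of $\alpha_i^t$ and $G_i/2$, so it is $O(c_1)$. Hence $s_i^t=\tau_t(F_i(x^t;z^t)-r_i+O(c_1))$. Before projection, the step in $w$ is:

- zero at $\mathsf A$;
- $3\nu\eta_t\big(p_1^t-p_2^t-\frac12p_0^t+O(c_1)\big)$ at $\mathsf B$;
- between $-4\eta_tp_0^t$ and $0$ at $\mathsf C$.

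By Lemma 1 and a union bound, with probability $1-o(1)$, all $\tau$-weighted partial sums of $F_i(x^t;z^t)$ and $\mathbb I(z^t=\mathsf B)$ are within $O(\ln T)$ of the corresponding sums of conditional means. On this event, summing the upward steps gives $w^t\le\sqrt{t/T}+O(c_1)$.

For $t\ge\sqrt T$, the $\tau$-weighted mean of $w^0,\dots,w^{t-1}$ is therefore at most $\frac12+O(c_1)$. It follows that

$$K\ln\frac{p_0^t}{p_1^t}=\sum_{j<t}\tau_j\big(w^j-0.6+O(c_1)\big)+O(\ln T)\le-0.05\,\tau_0T^{1/4}.$$

The same bound holds for $p_2^t$, with $-2$ in place of $w^j-0.6$. So $p_0^t+p_2^t\le1/T$ for $t\ge\sqrt T$, and the downward steps from then on total $o(1)$. This gives $w^t\ge\sqrt{t/T}-O(c_1)$ for all $t\le T$. The unweighted mean of the $w^t$ is thus at least $\frac23-O(c_1)$, and

$$\mathcal P\Big(r,\frac1T\sum_tx^t\Big)-H(r)\ge\frac23-0.6-O(c_1)\ge\frac1{20}$$

with probability tending to one.

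### C.2 Accuracy Relative to the First Oracle Output

Yao et al. (2023) write the reference point as $x^{(0)}$, which could also mean the first oracle output. The ratio $(f_0(x^{(k)})-f^*)/(f_0(x^{(0)})-f^*)$ then need not be defined: for $h_w\equiv0$, that output is already optimal. We show that the theorem holds with this ratio too whenever the constraints bind, meaning that no optimal point is strictly feasible.

Run the oracle calls to an accuracy $\epsilon'\le\epsilon_{\mathcal A}$, assume they succeed, and let $k$ be the last index. Put $c=(\theta+1)/(2\theta)<1$ and $x'=(1-c\epsilon)x^{\rm opt}+c\epsilon x^{(0)}$, where $x^{\rm opt}$ solves (1). For $i=1,2$,

$$f_i(x')-r_i\le c\epsilon(H_0+\epsilon_{\mathcal A})<-\epsilon_{\rm opt}-\epsilon_{\mathcal A}\le H_k.$$

Since $\mathcal P(r^{(k)},x')\ge H_k$, we must have $f_0(x')\ge r^{(k)}+H_k\ge f_0(x^{(k)})-\epsilon'$. By convexity, on every instance,

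$$f_0(x^{(k)})-f^*\le c\epsilon\big(f_0(x^{(0)})-f^*\big)+\epsilon'.$$

If the constraints bind, compactness gives

$$f_0(x^{(0)})-f^*\ge\gamma:=\min\big\{f_0(x)-f^*:\mathcal P(r^{(0)},x)\le\tfrac34H_0\big\}>0.$$

The choice $\epsilon'=\min\{\epsilon_{\mathcal A},(1-c)\gamma\epsilon\}$ makes the ratio at most $\epsilon$. Since $\gamma$ does not depend on $\epsilon$ or $\delta$, only the constant in $\tilde O$ changes.

## D PROOF OF THEOREM 2

We use the standard descent argument (Ma et al., 2020; Jia and Grimmer, 2022). Let $\mu=\hat\rho-\rho$, and let $\hat\epsilon$ be a small fixed multiple of $\epsilon$ with $\hat\epsilon^2\le\mu\epsilon^2/4$. Let $B$ bound $|f_0|+d_x$ over all $x,\tilde x\in\mathcal X$.

Start every subproblem at $r^{(0)}=B+\sigma_\epsilon$. By Assumption 4, it is convex, with $H(r^{(0)})\le-\sigma_\epsilon$ and $r^{(0)}-f^*\le2B+\sigma_\epsilon$. The constants of Theorem 1 are therefore uniform over the subproblems. With relative accuracy $\hat\epsilon^2/(2B+\sigma_\epsilon)$ and failure probability $\delta/J$, each round returns a feasible $\hat\epsilon^2$-optimal point in $\tilde O(\epsilon^{-4})$ steps.

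For $1\le j<J$, the point $\tilde x_j$ satisfies the original constraints, so it is feasible for the subproblem centred at itself. That subproblem has a $\mu$-strongly convex objective, so

$$\frac\mu2\|\tilde x_j-\hat x_j\|^2\le f_0(\tilde x_j)-\big(f_0(\hat x_j)+d_x(\hat x_j)\big)\le f_0(\tilde x_j)-f_0(\tilde x_{j+1})+\hat\epsilon^2.$$

Sum over $j$, and bound the terms $j=0$ and $j=J$ by the squared diameter of $\mathcal X$. The mean in Theorem 2 is at most $\epsilon^2/2+O(1/J)$, which is at most $\epsilon^2$ for a suitable $J=O(\epsilon^{-2})$. ∎
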